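# ESTIMATING MULTIVARIATE EXTREMAL DEPENDENCE: THE LIMITS OF BIAS REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** With known margins, the Pickands dependence function has an unbiased estimator. We study how small the bias can be, at a fixed interior point of the simplex, when the margins are continuous but unknown. From $n$ observations, every estimator with uniformly bounded variance has worst-case bias at least of order $n^{-2}$. A rank statistic attains this order in the bivariate case at rational points, which covers the extremal coefficient. In any dimension $d$, the least worst-case bias compatible with variance $e^L/n$ has exact order $1/(\sqrt{nL}+L)$, for $L$ between a constant and $n^{1+1/d}$. We apply these results to the pooling of many short records.

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G32, 62C20.

*Key words and phrases.* Extreme-value copula, Pickands dependence function, rank statistics, minimax bias.

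## 1. INTRODUCTION

The dependence between componentwise maxima is described by an extreme-value copula, which one usually wishes to estimate without modelling the margins.

Suppose that a $d$-variate distribution function (df) $F$, $d\ge2$, has continuous margins $F_1,\dots,F_d$ and copula
$$C(u_1,\dots,u_d)=\exp\big(-\ell(-\log u_1,\dots,-\log u_d)\big).$$
Here the stable tail dependence function $\ell$ is homogeneous of order one, and is nondecreasing and 1-Lipschitz in each variable. Its restriction to the simplex $\mathcal S_{d-1}=\{\mathbf w\in[0,1]^d:\sum_jw_j=1\}$ is the Pickands dependence function $A$, with values in $[1/d,1]$.

The classical estimators of $A$ are due to Pickands ([18]) and Capéraà *et al.* ([5]). Their rank-based versions were studied in Genest and Segers ([11]) and Gudendorf and Segers ([12]), and minimum distance estimators in Bücher *et al.* ([3]). Ferreira ([10]) proposed an estimator, called FF, based on a moment formula for $1/(1+A)$, and obtained its weak limit under a smoothness condition. The multivariate madogram of Marcon *et al.* ([15]) is closely related.

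The moment formulas behind these estimators cease to be exact once the margins are replaced by ranks. We ask how much of the resulting bias can be removed by any method. The limit theorems just cited leave this open, and we know of no earlier answer.

At a fixed interior point $\mathbf w$, the worst-case bias of FF has order $n^{-1/2}$. We show that max-stability allows a reduction to $O(n^{-1-1/d})$, and to $O(n^{-d/(d-1)})$ if $\mathbf w$ is rational. On the other hand, no estimator with uniformly bounded variance, rank-based or not, goes below order $n^{-2}$. Thus $n^{-2}$ is the exact order for $d=2$ and rational $\mathbf w$. In every dimension we also find the order of the logarithm of the variance that these reductions cost. The exponent 2 has an arithmetic origin: ranks give exact access to certain fractional moments, and there are about $n^2$ fractions with denominator at most $n$.

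General obstructions to bias reduction appear in Doss and Sethuraman ([9]), Hirano and Porter ([13]) and Derumigny and Schmidt-Hieber ([6]). The use of moment-matching priors and polynomial approximation for nonsmooth functionals follows Lepski *et al.* ([14]) and Cai and Low ([4]). Those methods account for our range $L\le n$. The upper bound beyond that range and the lower bound $n^{-2}$ depend on the structure of extreme-value copulas.

Section 2 contains the main result and its proof. Section 3 treats pooled records, and Section 4 discusses what remains open.

## 2. BIAS IN ESTIMATING THE PICKANDS DEPENDENCE FUNCTION

Let $\mathcal F$ be the class of all $d$-variate df's with continuous margins and an extreme-value copula. Let $\mathbf X_1,\dots,\mathbf X_n$ be independent with df $F\in\mathcal F$. Fix $\mathbf w\in\mathcal S_{d-1}$ with positive coordinates, and put
$$D=d-1\ \text{ if }\mathbf w\in\mathbb Q^d,\qquad D=d\ \text{ otherwise}.$$
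Positive constants $c,K$ may change from line to line. They depend only on $d$ and $\mathbf w$, as does the meaning of "$n$ large".

Write $U_{i,j}=F_j(X_{i,j})$. The variables $\xi_i=\min_j(-\log U_{i,j})/w_j$ are exponential with rate $A(\mathbf w)$. So, with known margins and $n\ge3$, the estimator $(n-1)/\sum_i\xi_i$ is unbiased, with variance $A(\mathbf w)^2/(n-2)$.

The FF estimator uses $\eta_i=\max_jU_{i,j}^{1/w_j}$ and the relation
$$\nu:=\frac1{1+A(\mathbf w)}=1-E(\eta_i)=\int_0^1C(u^{w_1},\dots,u^{w_d})\,du.\tag{1}$$
It equals $1/\hat\nu-1$, where $\hat\nu=1-n^{-1}\sum_i\hat\eta_i$ and $\hat\eta_i$ is computed from the ranks divided by $n+1$.

We shall also use a moment relation that remains exact for ranks. Define
$$G(\mathbf a)=\int_{(0,\infty)^d}e^{-\ell(\mathbf x)-\langle\mathbf a,\mathbf x\rangle}\,d\mathbf x .$$
Take disjoint groups of observations of sizes $p_0,\dots,p_d\ge1$. Let $\mathcal E$ be the event that, for each $j=1,\dots,d$, the maximum of coordinate $j$ in group $0$ is below its maximum in group $j$. With $a_j=p_j/p_0$, homogeneity of $\ell$ gives
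$$\mathbb P(\mathcal E)=\int_{[0,1]^d}C(\mathbf u)^{p_0}\prod_{j=1}^dp_ju_j^{p_j-1}\,d\mathbf u=a_1\cdots a_d\,G(\mathbf a).\tag{2}$$

The least worst-case bias under a variance constraint is
$$B_n(V)=\inf\Big\{\sup_{F\in\mathcal F}|E_F(T)-A(\mathbf w)|\ :\ \sup_{F\in\mathcal F}\operatorname{var}_F(T)\le V/n\Big\},$$
where $T$ ranges over Borel functions of the sample. Put $B_n(\infty)=\inf_VB_n(V)$. This covers all estimators with uniformly bounded variance, and in particular all rank statistics. Finally, let
$$r_n(L)=\frac1{\sqrt{nL}+L},\qquad r_n(\infty)=0.$$

**Proposition 2.1.** *There are constants $c,K,V_0$, depending only on $d$ and $\mathbf w$, such that, for all $n\ge1$ and $V_0\le V\le\infty$,*
$$c\big(r_n(\log V)+n^{-2}\big)\le B_n(V)\le K\big(r_n(\log V)+n^{-1-1/D}\big).$$
*The upper bound is attained by rank statistics.*

The two bounds have the same order whenever $\log V\le n^{1+1/D}$. If $d=2$ and $\mathbf w$ is rational, they have the same order for every $V\ge V_0$, and $B_n(\infty)\asymp n^{-2}$.

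To place FF on this scale, note that $\hat\nu$ is the integral in (1) with $C$ replaced by the empirical copula $\widehat C_n$. The standard bound $E\|\widehat C_n-C\|_\infty^2\le K/n$ holds uniformly in $C$. By Jensen's inequality, $\hat\nu\ge1-\sum_jw_j/(1+w_j)>0$. Hence FF has mean squared error at most $K/n$, and Proposition 2.1 shows that its worst-case bias has exact order $n^{-1/2}$.

The proof uses three classical facts; see DeVore and Lorentz ([8]).

* **(i)** On $[-\delta,\delta]$, the uniform distance from $|t|$ to the polynomials of degree at most $k\ge1$ is at least $c\delta/k$. For a $C^2$ function $f$ the distance is at most $K\|f''\|_\infty\delta^2/k^2$.
* **(ii)** A polynomial $P$ of degree at most $k$ satisfies $|P(z)|\le(|z|+\sqrt{|z|^2+1})^k\max_{[-1,1]}|P|$ for $z\in\mathbb C$.
* **(iii)** On a compact interval, let a continuous $f$ be at uniform distance $\rho>0$ from a linear space of continuous functions containing the constants. Then there are probability measures $\pi_0,\pi_1$ that agree on this space and satisfy $\int f\,d(\pi_1-\pi_0)=2\rho$.

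### The lower bound

We use a curve in the model of Marshall and Olkin ([16]). Choose an integer $b$ such that $b_j=bw_j/(w_1+w_2)\ge3$ for $j=1,2$. For $|t|\le1$ put
$$\mu_1=b_1+t,\qquad\mu_2=b_2-t,$$
so that $\mu_1+\mu_2=b$. Let $W_0,W_1,W_2$ be independent exponential variables with rates $1,\mu_1-1,\mu_2-1$. Set $Y_j=W_0\wedge W_j$ and $X_j=-Y_j$ for $j=1,2$. The remaining coordinates are independent uniform variables. Then
$$\ell(\mathbf x)=x_1+\dots+x_d-\frac{x_1}{\mu_1}\wedge\frac{x_2}{\mu_2}.$$
Write $A_t$ for the value of $A(\mathbf w)$, which is 1-Lipschitz in $t$.

With $\kappa=(w_1+w_2)/b$, the even part of $t\mapsto A_t$ is
$$1-\kappa+\frac\kappa2\sum_{j=1}^2\Big(\frac{|t|}{b_j}-\frac{t^2}{b_j(b_j+|t|)}\Big).$$
This is a positive multiple of $|t|$ plus a $C^2$ function. By (i),
$$\inf_{\deg P\le k}\ \max_{|t|\le\delta}|A_t-P(t)|\ge c\delta/k,\qquad0<\delta\le1,\tag{3}$$
for all large $k$, and then for all $k\ge1$ by monotonicity.

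Let $\mathbb P_t$ be the law of $n$ independent copies of all these variables, and let $\Lambda_t=d\mathbb P_t/d\mathbb P_0$.

**Lemma 2.2.** *For an integer $k\ge1$, put $\delta=\frac18\min(1,\sqrt{k/n})$. There are probability measures $\pi_0,\pi_1$ on $[-\delta,\delta]$ such that*
$$\int A_t\,d(\pi_1-\pi_0)\ge\frac{c\delta}k\ge\frac c8\,r_n(k),\qquad\Big\|\int\Lambda_t\,d(\pi_1-\pi_0)\Big\|_{L^2(\mathbb P_0)}\le e^{-k}.$$

*Proof.* By (3) and (iii), the first inequality holds for a pair with equal moments up to order $k$.

The likelihood ratio extends to an entire function $z\mapsto\Lambda_z$. It is a product of $2n$ independent factors $(1\pm z/\lambda)e^{\mp zW}$, where $W$ is exponential with rate $\lambda\ge2$ under $\mathbb P_0$. For $|z|\le1/2$, the mean squared modulus of a factor is
$$1+\frac{|z|^2}{\lambda(\lambda\pm2\operatorname{Re}z)}\le1+\frac{|z|^2}2.$$
So $\|\Lambda_z\|_2\le e^{k/8}$ on $|z|=4\delta$. By Cauchy's formula, the $i$th Taylor coefficient has norm at most $e^{k/8}(4\delta)^{-i}$. The terms of order at most $k$ cancel, and the others contribute at most $2e^{k/8}\sum_{i>k}4^{-i}\le e^{-k}$. $\square$

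The *pattern* $\sigma$ of the sample is the ordering, with ties, of the $2n$ labelled values $Y_{i,j}$, $j=1,2$, in a single list. It determines the ranks in both coordinates.

**Lemma 2.3.** *Every real function $T^*$ of the pattern satisfies*
$$\max_{|t|\le1}|E_t(T^*(\sigma))-A_t|\ge cn^{-2}.$$

*Proof.* Read the $Y_{i,j}$ as failure times. At a given time, suppose that $n_0$ observations have both components alive, $n_1$ only the first, and $n_2$ only the second. The next failure occurs at total rate
$$n_0(b-1)+n_1\mu_1+n_2\mu_2=\big(n_0(b-1)+n_2b\big)+(n_1-n_2)(b_1+t).\tag{4}$$
As $b$ is an integer, the number $M$ of distinct nonzero affine functions (4) is at most $(bn+1)(2n+1)$. Each is a positive multiple of $1+\beta t$ with $|\beta|\le1/3$, because $b_1,b_2\ge3$.

A failure lowers the total rate by one of $b-1,\mu_1-1,\mu_2-1,\mu_1,\mu_2$, all of which lie in $[1,b]$. Hence no function (4) occurs twice along a pattern. The probability of a pattern is the product, over its steps, of an affine transition rate divided by the current total rate. Therefore
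$$f(t):=E_t(T^*(\sigma))=\frac{P(t)}{\prod_{i=1}^M(1+\beta_it)},\qquad\deg P\le M,\quad|\beta_i|\le\tfrac13.$$

We may assume $|f|\le2$ on $[-1,1]$. Then $|P|\le2(4/3)^M$ there, and (ii) gives
$$|f(z)|\le2\,(4/3)^M(1+\sqrt2)^M(3/2)^M\le2\cdot5^M,\qquad|z|\le1.$$
For $k\ge2M$, the Taylor polynomial of $f$ of degree $k$ is thus within $(\sqrt5/4)^k$ of $f$ on $[-1/4,1/4]$. By (3),
$$\max_t|f(t)-A_t|\ge c/k-(\sqrt5/4)^k.$$
Take $k=2M+k_0$, with $k_0$ a large constant. $\square$

The next lemma extends this bound to estimators that use more than the ordering. Reducing to order-based procedures by Ramsey's theorem is a known device; see Moran *et al.* ([17]). We allow several samples, for use in Section 3.

Consider $m$ independent samples from the model, with parameters $t_1,\dots,t_m$ and patterns $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$. For strictly increasing maps $\phi_1,\dots,\phi_m$, let $T^\phi$ be the statistic $T$ computed after each $Y_{i,j}$ of sample $l$ is replaced by $\phi_l(Y_{i,j})$. This replacement preserves the copulas and the continuity of the margins.

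**Lemma 2.4.** *For every bounded Borel $T$ and $\epsilon>0$, there are such maps $\phi_l$ and a function $T^*$ with $|E(T^\phi)-E(T^*(\boldsymbol\sigma))|\le\epsilon$ for all $(t_1,\dots,t_m)\in[-1,1]^m$.*

*Proof.* Integrate out coordinates $3,\dots,d$. Given $\boldsymbol\sigma$, list the $s=s(\boldsymbol\sigma)$ distinct failure times sample by sample, in increasing order within each sample. For positive integers $k_1<\dots<k_s$, let $T(\boldsymbol\sigma;\mathbf k)$ be the mean of $T$ when the listed times are replaced by independent uniform variables on the intervals $[k_i,k_i+1)$.

Round this quantity to a multiple of $\epsilon/2$, and apply the infinite Ramsey theorem successively for the finitely many $\boldsymbol\sigma$. We obtain integers $z_0<z_1<\cdots$ and numbers $T^*(\boldsymbol\sigma)$ such that $|T(\boldsymbol\sigma;\mathbf k)-T^*(\boldsymbol\sigma)|\le\epsilon/2$ whenever all $k_i$ belong to this sequence. For $h>0$ and a positive integer $N$, put
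$$\phi_l(y)=z_{lN+\lfloor y/h\rfloor}+y/h-\lfloor y/h\rfloor .$$

Consider the event that all times are below $Nh$ and that distinct times of the same sample occupy distinct cells $[kh,(k+1)h)$. Given the pattern, the gaps between failures are exponential with rates in $[1,bn]$. So the probability of this event tends to one, uniformly in the parameters, as $h\to0$ and $Nh\to\infty$.

Given its pattern, the ordered times of a sample have density proportional to $\exp(-\sum_i\gamma_iy_i)$, where the $\gamma_i\in[1,b]$ are the decrements of (4). Condition also on the occupied cells, within the event above. The fractional parts of the $y_i/h$ are then independent, with densities between $e^{-bh}$ and $e^{bh}$. Thus the conditional mean of $T^\phi$ is within $\epsilon/2+o(1)$ of $T^*(\boldsymbol\sigma)$, uniformly. $\square$

*Proof of the lower bound in Proposition 2.1.* It suffices to treat finite $V$ with $L=\log V\ge1$. Let $T$ have variance at most $V/n$ and worst-case bias $B\le1$.

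Take $k=\lceil L\rceil+k_0$ in Lemma 2.2. The Cauchy–Schwarz inequality, applied to $T-E_0(T)$, yields
$$2B\ge c\,r_n(k)-e^{-k}\sqrt{V/n}\ge c\,r_n(k)-e^{-k/2}n^{-1/2}.$$
Since $r_n(k)\ge1/(2k\sqrt n)$, a large constant $k_0$ gives $B\ge c\,r_n(L)$.

The second moment of $T$ is bounded over $\mathcal F$. Truncating $T$ at a high level therefore changes all its means by at most $\epsilon$. Lemma 2.4 with $m=1$ and Lemma 2.3 give $B+2\epsilon\ge cn^{-2}$. Let $\epsilon\to0$. $\square$

For rank statistics, the lower bound already holds over the asymmetric logistic family, which is the family simulated in Ferreira ([10]). Indeed, our copulas are limits of members of that family as the dependence parameter tends to zero. The law of the ranks converges with them, since there are no ties within a margin.

### The upper bound

We first estimate $\nu$, by two constructions that share a kernel of Jackson type. For an integer $N\ge1$, let $h$ be the largest odd integer with $4(h-1)\le N$. Put
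$$\psi(x)=\Big(\frac{\sin(h\arcsin x)}{hx}\Big)^4,\qquad J_v(u)=\frac{\psi(u-v)}{\int_0^1\psi(x-v)\,dx},\qquad u,v\in[0,1].$$
Up to sign, $\sin(h\arcsin x)$ is a Chebyshev polynomial. So $J_v$ is a polynomial probability density of degree at most $N$. We have $\psi(x)\le\min(1,(h|x|)^{-4})$ on $[-1,1]$, and $\psi(x)\ge(2/\pi)^4$ for $|x|\le1/h$. Consequently,
$$J_v(u)\le\frac{KN}{(1+N|u-v|)^4},\qquad\int_0^1|u-v|J_v(u)\,du\le\frac KN.\tag{5}$$
The absolute values of the coefficients of $J_v$, in powers of $u-v$, sum to at most $K^N$.

**Lemma 2.5.** *For $n$ large and $1\le L\le n$, there is a rank statistic $S$ such that, on $\mathcal F$,*
$$|E(S)-\nu|\le K/\sqrt{nL},\qquad\operatorname{var}(S)\le Ke^L/n.$$

*Proof.* Form disjoint groups $0,\dots,d$ of size $s=\lfloor n/(d+1)\rfloor$. For $\mathbf k\in\{1,\dots,s\}^d$, let $\widetilde C(\mathbf k)$ be the proportion of group $0$ whose $j$th coordinate is below the $k_j$th order statistic of that coordinate in group $j$, for every $j$. Let $\beta_k$ be the Beta$(k,s+1-k)$ density. Conditioning on these order statistics and using the Lipschitz property of $C$, we get
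$$E(\widetilde C(\mathbf k))=\int C(\mathbf u)\prod_j\beta_{k_j}(u_j)\,d\mathbf u,\qquad\operatorname{var}(\widetilde C(\mathbf k))\le K/s.$$

We expand $J_v$ in the $\beta_k$, assuming $N+1\le s/2$. The Durrmeyer operator $\mathcal Mf=s^{-1}\sum_k\beta_k\int\beta_kf$ has the Legendre polynomials on $[0,1]$ as eigenfunctions, with eigenvalues $\lambda_i=\prod_{l=1}^i(s-l)/(s+l)$, $i<s$ (Derriennic [7]). Put
$$f_v=\mathcal M^{-1}J_v,\qquad\Gamma=\lambda_{N+1}^{-1}\le e^{12N^2/s}.$$
By (5), $\|f_v\|_2\le K\Gamma N^{1/2}$.

Multiplication by $u$ is tridiagonal in the orthonormal Legendre basis, with entries bounded by one. Also $\lambda_{i+1}^{-1}-\lambda_i^{-1}\le2(N+1)\Gamma/s$ for $i\le N$. So its commutator with $\mathcal M^{-1}$ has norm at most $KN\Gamma/s$ on polynomials of degree at most $N$. With (5), this gives
$$\|(u-v)f_v\|_2\le K\Gamma\big(N^{-1/2}+N^{3/2}/s\big).$$
By the Cauchy–Schwarz inequality,
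$$\|f_v\|_1\le KN^{-1/2}\big\|(1+N|u-v|)f_v\big\|_2\le Ke^{13N^2/s}.$$
Now $J_v=\sum_kc_k(v)\beta_k$ with $c_k(v)=s^{-1}\int\beta_kf_v$. Since $\sum_k\beta_k=s$, we have $\sum_k|c_k(v)|\le\|f_v\|_1$.

Define
$$S=\sum_{\mathbf k}\widetilde C(\mathbf k)\int_0^1\prod_{j=1}^dc_{k_j}(u^{w_j})\,du.$$
Its bias is at most $K/N$ by (1) and (5), and its variance is at most $Ke^{26dN^2/s}/s$. Take $N=\lfloor c\sqrt{nL}\rfloor$ with $c$ small. $\square$

This construction stops at bias $1/n$, because the degree of the kernel is limited by the sample size. Relation (2) permits much higher degrees, by the following discrete Remez inequality. Its proof applies the covering argument of Yomdin ([19]) to rational points. Let
$$Z=Z(\epsilon,Q)=\{\boldsymbol\tau\in[0,\epsilon]^D:\ q\boldsymbol\tau\in\mathbb Z^D\text{ for some integer }1\le q\le Q\}.$$

**Lemma 2.6.** *There are $c_D,K_D>0$, depending only on $D$, with the following property. Let $0<\epsilon\le1$, let $Q$ be large enough in terms of $\epsilon$ and $D$, and let $1\le k\le c_D\epsilon Q^{1+1/D}$. Then every real polynomial $P$ of degree at most $k$ satisfies*
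$$\max_{[0,\epsilon]^D}|P|\le K_D^k\max_Z|P|.$$

*Proof.* We use two known results.

* The proportion of a ball of radius $R$ in $\mathbb R^D$ within distance $\delta$ of the zeros of a nonzero polynomial of degree at most $k$ is at most $16D(k\delta/R)(1+(4k+1)\delta/R)^{D-1}$ (Basu and Lerario [1], Theorem 1.1).
* If such a polynomial has modulus at most one on a proportion $\omega$ of a convex body, its modulus is at most $(4D/\omega)^k$ on the whole body (Brudnyi and Ganzburg [2]).

Let $I=[\epsilon/4,3\epsilon/4]^D$. By Dirichlet's theorem, each $\mathbf x\in I$ has an approximation $\|\mathbf x-\mathbf p/q\|_\infty\le q^{-1}Q^{-1/D}$ with $1\le q\le Q$. For large $Q$, we have $\mathbf p/q\in Z$. The points approximated with $q\le4^{-D-1}Q$ have volume at most
$$\frac{2^D}Q\sum_{q\le4^{-D-1}Q}(\epsilon+1/q)^D\longrightarrow\frac{|I|}4,\qquad Q\to\infty.$$
So at least half of $I$ is within sup-distance $\delta=4^{D+1}Q^{-1-1/D}$ of $Z$.

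By scaling, suppose $|P|<1$ on $Z$. Any point of that half where $|P|>1$ is within sup-distance $\delta$ of a zero of $P^2-1$. Apply the first result in a ball of radius $\epsilon\sqrt D$ containing the cube. If $c_D$ is small, these points have volume at most $|I|/4$. Hence $|P|\le1$ on a proportion $2^{-D-2}$ of $[0,\epsilon]^D$, and the second result applies. $\square$

**Lemma 2.7.** *For $n$ large and $L\ge n$, there is a rank statistic $S$ such that, on $\mathcal F$,*
$$|E(S)-\nu|\le K\big(L^{-1}+n^{-1-1/D}\big),\qquad\operatorname{var}(S)\le Ke^L/n.$$

*Proof.* *Step 1: $\nu$ is determined by $G$ on the hyperplane $\langle\mathbf a,\mathbf w\rangle=1$.* For $\mathbf y\in[0,\infty)^d$, let $g(\mathbf y)$ be the root $z\ge0$ of
$$z-\ell\big((\mathbf y-z\mathbf w)_+\big)=0.$$
The left side increases in $z$ with slope at least one and is Lipschitz in $\mathbf y$. So the root is unique, and $g$ is Lipschitz and homogeneous of order one. Both properties pass to
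$$\rho(\mathbf y)=\Big(\min_j\frac{y_j}{w_j}-g(\mathbf y)\Big)_+,$$
which vanishes on the boundary of the orthant. At $\mathbf y=\mathbf w$ the equation reads $z=(1-z)A(\mathbf w)$. Therefore $\rho(\mathbf w)=\nu$.

For positive $\mathbf a$ on the hyperplane, write $e^{-\ell(\mathbf x)}=\int_{\ell(\mathbf x)}^\infty e^{-z\langle\mathbf a,\mathbf w\rangle}dz$ and substitute $\mathbf y=\mathbf x+z\mathbf w$. For given $\mathbf y$, the admissible $z$ form an interval of length $\rho(\mathbf y)$. Thus
$$G(\mathbf a)=\int_{(0,\infty)^d}e^{-\langle\mathbf a,\mathbf y\rangle}\rho(\mathbf y)\,d\mathbf y=d!\int_{\mathcal S_{d-1}}\frac{\rho(\mathbf v)}{\langle\mathbf a,\mathbf v\rangle^{d+1}}\,d\mathbf v,\tag{6}$$
where $d\mathbf v=dv_1\cdots dv_{d-1}$.

*Step 2: approximation by Taylor coefficients.* Let $\mathbf 1=(1,\dots,1)$ and let $\mathbf e_j$ be the unit vectors. Parametrize the hyperplane by
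$$\mathbf a(\boldsymbol\tau)=\mathbf 1+\sum_{j<d}\tau_j(\mathbf e_j-w_j\mathbf 1).$$
On the simplex, $\langle\mathbf a(\boldsymbol\tau),\mathbf v\rangle=1+\sum_{j<d}\tau_j(v_j-w_j)$. By (6), the coefficient of $\boldsymbol\tau^\alpha$ in $G(\mathbf a(\boldsymbol\tau))$ is
$$(-1)^{|\alpha|}\frac{(d+|\alpha|)!}{\alpha!}\int\rho(\mathbf v)\prod_{j<d}(v_j-w_j)^{\alpha_j}\,d\mathbf v.\tag{7}$$

Regard $\rho$ on the simplex as a function of $(v_1,\dots,v_{d-1})$. Extended by zero, it is Lipschitz on $[0,1]^{d-1}$. Take $N\ge d$ and build the kernels $J_v$ with $\lfloor N/d\rfloor$ in place of $N$. By (5), $\int\rho(\mathbf v)\prod_{j<d}J_{w_j}(v_j)\,d\mathbf v$ is within $K/N$ of $\nu$. This integral is a linear combination of the coefficients (7) with $|\alpha|\le N$, with total absolute weight at most $K^N$.

Define a function of $D$ variables by $H(\boldsymbol\tau)=G(\mathbf a(\boldsymbol\tau))$ if $D=d-1$, and by $H(\boldsymbol\tau)=G(\mathbf 1+\boldsymbol\tau)$ if $D=d$. In the second case, $G(\mathbf a(\cdot))$ is $H$ composed with a fixed linear map. In both cases we obtain weights $l_\alpha$, not depending on $F$, such that
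$$\mathcal L(H):=\sum_{|\alpha|\le N}l_\alpha\frac{\partial^\alpha H(\mathbf 0)}{\alpha!},\qquad|\mathcal L(H)-\nu|\le\frac KN,\qquad\sum_\alpha|l_\alpha|\le K^N.\tag{8}$$

*Step 3: passage to rational points.* Let $\epsilon\le1/8$, and suppose Lemma 2.6 applies with $k=2N$. Let $P$ have degree at most $2N$. By (ii) in each variable and Cauchy's formula, its coefficient of $\boldsymbol\tau^\alpha$ has modulus at most $7^{2ND}\epsilon^{-|\alpha|}\max_{[0,\epsilon]^D}|P|$. Hence
$$|\mathcal L(P)|\le(K_1/\epsilon)^N\max_Z|P|,$$
where $K_1\ge1$ does not depend on $\epsilon$. By the Hahn–Banach theorem there are weights $\gamma_{\boldsymbol\tau}$ such that, for all these $P$,
$$\mathcal L(P)=\sum_{\boldsymbol\tau\in Z}\gamma_{\boldsymbol\tau}P(\boldsymbol\tau),\qquad\sum_{\boldsymbol\tau\in Z}|\gamma_{\boldsymbol\tau}|\le(K_1/\epsilon)^N.$$

On the complex polydisc $\|\boldsymbol\tau\|_\infty\le1/4$, the argument of $G$ satisfies $|a_j-1|\le1/2$. There $H$ is holomorphic and $|H|\le2^d$. Its Taylor polynomial $P$ of degree $2N$ therefore satisfies $|H-P|\le2^d(4\epsilon)^{2N}$ on $Z$. Since $\mathcal L(P)=\mathcal L(H)$,
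$$\Big|\mathcal L(H)-\sum_{\boldsymbol\tau\in Z}\gamma_{\boldsymbol\tau}H(\boldsymbol\tau)\Big|\le2^d(16K_1\epsilon)^N=2^{d-N},\tag{9}$$
where we now fix $\epsilon=1/(32K_1)$.

*Step 4: the estimator.* Let $q_0$ be a common denominator of the $w_j$ if $D=d-1$, and let $q_0=1$ otherwise. Take $Q=\lfloor n/((2d+1)q_0)\rfloor$. For $\boldsymbol\tau\in Z$, the argument of $G$ has the form $a_j=p_j/p_0\in[1/2,3/2]$ with $p_0\le q_0Q$. Thus $p_0+\dots+p_d\le n$.

By (2), $\widehat H(\boldsymbol\tau)=\mathbb 1(\mathcal E)/(a_1\cdots a_d)$ is an unbiased rank estimator of $H(\boldsymbol\tau)$, bounded by $2^d$. Put
$$S=\sum_{\boldsymbol\tau\in Z}\gamma_{\boldsymbol\tau}\widehat H(\boldsymbol\tau),\qquad N=\big\lfloor c\min(L,n^{1+1/D})\big\rfloor .$$
For $c$ small and $n$ large, Lemma 2.6 applies, $N\ge d$, and $|S|\le2^de^{L/4}$. The variance bound follows because $e^{L/2}\ge L\ge n$. The bias bound follows from (8) and (9). $\square$

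*Proof of the upper bound in Proposition 2.1.* For bounded $n$, a constant estimator suffices. Let $n$ be large and $1\le L<\infty$, and write $\bar r=r_n(L)+n^{-1-1/D}\le2n^{-1/2}$. With $\theta=1-\nu\le1/2$, we have
$$A(\mathbf w)=\sum_{k\ge1}\theta^k.$$

For each $k\le k_n=\lceil2\log_2n\rceil$, take $k$ disjoint groups of size $\lfloor n/k\rfloor$. In each group compute $1-S$, using Lemma 2.5 or 2.7 with $\max(1,L/k)$ in place of $L$. These $k$ statistics are independent. Their common mean $\theta_k$ and variance $v_k$ satisfy
$$|\theta_k-\theta|\le Kk^2\bar r,\qquad v_k\le Kke^{L/k}/n.$$
For $n$ large, uniformly in $L$ and $k\le k_n$, it follows that $|\theta_k|\le3/5$ and $\theta_k^2+v_k\le e^{L/k}/2$. The product $T_k$ of the $k$ statistics therefore satisfies
$$|E(T_k)-\theta^k|\le Kk^3(3/5)^{k-1}\bar r,$$
$$\operatorname{var}(T_k)\le kv_k(\theta_k^2+v_k)^{k-1}\le Kk^22^{-k}e^L/n.$$

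Let $T=\sum_{k\le k_n}T_k$. The omitted terms of the series sum to at most $n^{-2}$. Adding biases and standard deviations, we find that $T$ has bias at most $K\bar r$ and variance at most $Ke^L/n$. Take $L=\frac12\log V$, with $V_0$ large enough that $Ke^L\le V$. For $V=\infty$, take $L=n^2$. $\square$

## 3. POOLING OF SHORT RECORDS

Bias is the part of the error that survives averaging. Suppose that $m$ independent records of length $n$ are available, each from its own df in $\mathcal F$. Both the margins and the Pickands functions $A^{(1)},\dots,A^{(m)}$ may differ between records. We wish to estimate
$$\bar A=\frac1m\sum_{l=1}^mA^{(l)}(\mathbf w).$$
With known margins, the root mean squared error can be made at most $(m(n-2))^{-1/2}$ for $n\ge3$. Let $R_{n,m}$ be the minimax root mean squared error with unknown margins, over all Borel functions of the $m$ records.

**Proposition 3.1.** *There is $m_0$, depending only on $d$ and $\mathbf w$, such that, for $m\ge m_0$ and $n\ge1$,*
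$$c\big(r_n(\log m)+n^{-2}\big)\le R_{n,m}\le K\big(r_n(\log m)+n^{-1-1/D}\big).$$

*Proof.* For the upper bound, average the estimators of Proposition 2.1 with $V=\sqrt m$. The bias has the stated order, and the standard deviation is at most $m^{-1/4}n^{-1/2}\le Kr_n(\log m)$.

For the lower bound, consider priors $\pi_0,\pi_1$ on $[-\delta,\delta]\subset[-1,1]$ with
$$\Delta=\int A_t\,d(\pi_1-\pi_0)\ge c\delta/\log m.$$
Suppose that some estimator has root mean squared error at most $\Delta/20$ throughout the model. Draw $t_1,\dots,t_m$ independently from $\pi_i$. Test $i=0$ against $i=1$ by comparing the estimator with the midpoint of the two prior means of $A_t$. By Chebyshev's inequality, for $m\ge m_0$ each error probability is at most
$$\frac1{25}+\frac{16\delta^2}{m\Delta^2}\le\frac14.$$
So the rejection probabilities under the two priors differ by at least $1/2$. This remains true after any transformations $\phi_l$ of the margins.

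First take the priors of Lemma 2.2 with $k=\lceil2\log m\rceil$. The two laws of the data are within total variation distance $me^{-k}\le1/m$, a contradiction. Hence $R_{n,m}\ge c\,r_n(\log m)$. This proves the result if $\log m\le n^2$.

If $\log m>n^2$, Lemma 2.3 and (iii) give priors on $[-1,1]$ with the same law of the pattern and $\Delta\ge cn^{-2}\ge c/\log m$. Apply Lemma 2.4 to the test. For suitable margins, its two rejection probabilities differ by at most $2\epsilon$, again a contradiction. Hence $R_{n,m}\ge cn^{-2}$. $\square$

Table 1 compares these rates with the average of the $m$ FF estimators, whose worst-case bias does not decrease with $m$.

**Table 1.** Exact orders of the worst-case root mean squared error for $\bar A$, with unknown margins and $m\ge m_0$.

| Range | Scope | Average of FF | Best estimator |
|---|---|---|---|
| $\log m\le n$ | all $d$, interior $\mathbf w$ | $n^{-1/2}$ | $(n\log m)^{-1/2}$ |
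| $n\le\log m\le n^{1+1/D}$ | all $d$, interior $\mathbf w$ | $n^{-1/2}$ | $1/\log m$ |
| $\log m\ge n^2$ | $d=2$, rational interior $\mathbf w$ | $n^{-1/2}$ | $n^{-2}$ |

## 4. DISCUSSION

Among estimators with variance uniformly of order $1/n$, FF already has the best order of worst-case bias. Smaller bias is possible, but allowing the variance to grow by a power of $n$ gains only a factor of order $\sqrt{\log n}$. The estimators of Lemma 2.7 show what ranks can reveal about an extreme-value copula. Their variance is necessarily too large for use on a single record.

One gap remains. If $d\ge3$, or if $\mathbf w$ is not rational, we have only placed $B_n(\infty)$ between the orders $n^{-2}$ and $n^{-1-1/D}$. In particular, we do not know whether its order really depends on the rationality of $\mathbf w$. Our constants also depend on $\mathbf w$, including its denominator, so the least bias uniformly over the simplex is a separate question.
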